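# Matching a Distribution With Few Trades and Few Scenarios

Claude

*Autonomous unpublished manuscript*

A representative portfolio is a weighted subset of the trades in a large portfolio, chosen to have nearly the same distribution as the total. We determine, up to logarithmic factors, how accurate it can be. Suppose that the trades are bounded, that their weights in the total are known, and that all portfolios close to the total have uniformly Lipschitz densities. From $n$ independent scenarios, a randomized polynomial-time algorithm selects $k$ trades which match the distribution function of the total at the rate $1/k+1/\sqrt{nk}$. The same rate holds for quantiles wherever the density is bounded below. The constants depend on the gross size and the smoothness, but not on the number of trades. Neither term of the rate can be improved, whereas the best $k$-term least-squares fit can have quantile error of order $k^{-1/2}$. For Hölder densities of order $\nu\le1$ and $n\ge k$, the optimal rate is $k^{-(1+\nu)/2}$. For expected exposures and expected shortfall, the smoothness assumption can be replaced by a bounded density for the total alone.

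KEY WORDS: Approximate Carathéodory theorem; Balanced sampling; Expected shortfall; Matching quantiles; Minimax rate; Representative portfolio.

## 1. INTRODUCTION

A bank may hold tens of thousands of trades with one counterparty, and may backtest its risk model on a small representative portfolio in their place. Sgouropoulos, Yao, and Yastremiz (2015) proposed to choose this portfolio by matching its quantiles to those of the total. They proved that their matching quantiles estimation (MQE) is consistent for a given set of trades, and found empirically that it matches distributions better than ordinary least squares (OLS). Their theory leaves open how many trades are needed, how to select them, and whether a distribution can be matched with fewer trades than regression requires. This article answers these questions for bounded trades.

The benchmark is the theorem of Maurey, Jones, and Barron (Pisier 1981; Jones 1992; Barron 1993). It states that a convex combination of any number of bounded variables is within $O(k^{-1/2})$ in $L_2$ of a combination of $k$ of them. This rate is optimal (Mirrokni et al. 2017), and improvements require the variables to form a compact set of small entropy or to have similar structure (Makovoz 1996). To our knowledge, $k^{-1/2}$ has also been the only general guarantee, free of the number of trades, for the quantiles of a fixed subportfolio.

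We show that the error in distribution can be made roughly the square of the error in $L_2$. If portfolios near the total have uniformly Lipschitz densities, then $k$ trades selected from $n$ independent scenarios attain the rate
$$\frac1k+\frac1{\sqrt{nk}}$$
up to powers of $\log k$, and no procedure does better. For a fixed gross size and smoothness, accuracy $\varepsilon$ therefore takes about $1/\varepsilon$ trades, against $1/\varepsilon^2$ for tracking the total. It also takes only about $1/\varepsilon$ scenarios. Thus the two population distributions agree far more closely than either is estimated by its empirical distribution. The gain is not automatic: even when the joint law is known, the best $k$-term OLS fit can miss the quantiles by order $k^{-1/2}$.

Errors of order $1/k$ are familiar from expansions of value-at-risk and from nested simulation (Gouriéroux, Laurent, and Scaillet 2000; Gordy and Juneja 2010). They arise there from perturbations with conditional mean zero, under joint smoothness conditions. One way to obtain such a perturbation is to draw new trades in each scenario, as in Giles and Haji-Ali (2019). A representative portfolio must use the same trades in every scenario. Its residual has no reason to be conditionally centered, and we assume smoothness only for one-dimensional distributions.

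Our algorithm is a variant of balanced sampling (Deville and Tillé 2004) and of recombination (Litterer and Lyons 2012), randomized as in Lovett and Meka (2015) and Bansal (2019). We claim no novelty for the rounding device itself. The analysis adapts two further ideas. One is that smoothness of a Radon transform in its offset gives smoothness in its direction (Natterer 1986). The other is the use of a Riesz representer to control a linear functional (Newey 1994).

Section 2 describes the algorithm, and Section 3 gives the properties of its residual. The upper bounds are stated in Section 4 and the lower bounds in Section 5. Their proofs occupy the two appendices.

## 2. METHODOLOGY

Let $\mathbf X=(X_1,\ldots,X_p)'$ be the values of the trades and let $Y=\mathbf w'\mathbf X$ be the total. Suppose that $|X_i|\le m_i$, with $m_i$ and $\mathbf w$ known. We call $M=\sum_i|w_i|m_i$ the gross size. After changing signs and rescaling the trades, we may assume throughout that
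$$|X_i|\le M,\qquad w_i\ge0,\qquad \sum_{i=1}^pw_i=1. \tag{2.1}$$
We observe $n\ge1$ independent copies $\mathbf X_1,\ldots,\mathbf X_n$ of $\mathbf X$, called scenarios. The aim is to find $\boldsymbol\beta$ with at most $k$ nonzero entries such that $\boldsymbol\beta'\mathbf X$ and $Y$ have nearly the same distribution.

For convenience, let $k\ge16$ be a multiple of 8, and put $\ell=\log k$ and $n_0=\min(n,k/8)$. We also allow a fixed matrix $\mathbf D$ with fewer than $k/8$ rows, listing linear characteristics to be preserved exactly. Sensitivities to risk factors are an example.

We write $F_\xi$, $f_\xi$, $Q_\xi$ and $\|\xi\|_q$ for the distribution function, density, quantile function and $L_q$ norm of $\xi$. These, like $E_X$ and $P_X$, refer to a new copy of $\mathbf X$ with all coefficients held fixed. The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

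The basic operation is *pruning to size $K$ subject to $\mathbf A$*. Here $K$ is a multiple of 4, and $\mathbf A$ has at most $K/4$ rows, one of which is $\mathbf 1'$. The input is a probability vector $\mathbf v$. Put $h=2/K$, and call an index $i$ free if $0<v_i<h$. While more than $K/2$ indices are free, repeat the following.

(a) Let $T$ consist of the first $K/2$ free indices. Find an orthonormal basis $\mathbf u_1,\ldots,\mathbf u_d$ of the vectors supported on $T$ with $\mathbf A\mathbf u=\mathbf 0$. Note that $K/4\le d\le K/2$.

(b) Find the largest $\tau\le h/\sqrt K$ for which all $2d$ vectors $\mathbf v\pm\tau\mathbf u_j$ have their $T$-coordinates in $[0,h]$. Replace $\mathbf v$ by one of these vectors, chosen uniformly at random.

The representative portfolio is obtained by pruning twice.

*Step 1.* Prune $\mathbf w$ to size $k^2$ subject to $\mathbf 1'$ and $\mathbf D$. Call the result $\widetilde{\mathbf w}$.

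*Step 2.* Prune $\widetilde{\mathbf w}$ to size $k$ subject to $\mathbf 1'$, $\mathbf D$ and $\mathbf X_1',\ldots,\mathbf X_{n_0}'$. Call the result $\widehat{\boldsymbol\beta}$.

**Remark 1.**

(i) The algorithm has no bandwidth or penalty, and does not use the smoothness of any distribution. Step 1 serves only to replace $\log p$ by $\log k$ in the bounds.

(ii) If $p\le k^2/2$, Step 1 does nothing. Then $\widehat{\boldsymbol\beta}'\mathbf X$ reproduces $Y$ on the $n_0$ scenarios used, and so minimizes the sample MQE criterion for those scenarios. There are typically many such minimizers. The randomization selects one that performs well out of sample.

## 3. PROPERTIES OF THE ALGORITHM

We begin with a single pruning. Bounds of the following type are known (Bansal 2019), and a short proof is included for completeness.

**Lemma 1.** Pruning stops after at most $Kp+K^2/2$ iterations on average. Its output $\mathbf v^*$ is a probability vector with at most $K$ nonzero entries, its support lies in that of $\mathbf v$, and $\mathbf A\mathbf v^*=\mathbf A\mathbf v$. For all $\mathbf x\in R^p$ and real $\lambda$,
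$$E\exp\{\lambda\mathbf x'(\mathbf v^*-\mathbf v)\}\le\exp\Big(32\lambda^2\max_ix_i^2/K\Big). \tag{3.1}$$

*Proof.* Each iteration preserves $\mathbf A\mathbf v$ and nonnegativity, and moves only free coordinates. At termination, at most $K/2$ coordinates are free and at most $1/h=K/2$ are as large as $h$. The others vanish.

Put $N(\mathbf v)=\sum_iv_i(h-v_i)_+$, so that $0\le N\le h$. The move $\pm\tau\mathbf u_j$ changes $N$ by
$$\pm\tau\sum_{i\in T}(h-2v_i)u_{ji}-\tau^2,$$
which has mean $-\tau^2$. Hence the expected number of iterations with $\tau=h/\sqrt K$ is at most $K/h=K^2/2$. In any other iteration, some index ceases to be free with probability at least $1/(2d)\ge1/K$. The expected number of those iterations is at most $Kp$.

For (3.1), assume that $\max_i|x_i|\le1$, and first let $|\lambda|\le1/(8h)$. One iteration changes $\lambda\mathbf x'\mathbf v+8\lambda^2N(\mathbf v)$ by $\pm\tau\mathbf z'\mathbf u_j-8\lambda^2\tau^2$, where $\mathbf z$ is supported on $T$ and
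$$z_i=\lambda x_i+8\lambda^2(h-2v_i),\qquad |z_i|\le2|\lambda|.$$
Thus $\mathbf z'\mathbf z\le2K\lambda^2$ and $|\tau\mathbf z'\mathbf u_j|\le1$. Since $\cosh y\le1+y^2$ for $|y|\le1$,
$$\frac1d\sum_{j=1}^d\cosh(\tau\mathbf z'\mathbf u_j)\le1+\frac{\tau^2\mathbf z'\mathbf z}{d}\le\exp(8\lambda^2\tau^2).$$
So $\exp\{\lambda\mathbf x'\mathbf v+8\lambda^2N(\mathbf v)\}$ is a positive supermartingale, and the left side of (3.1) is at most $\exp(8\lambda^2h)=\exp(16\lambda^2/K)$.

If $|\lambda|>1/(8h)=K/16$, then $|\mathbf x'(\mathbf v^*-\mathbf v)|\le2$ gives the bound $\exp(2|\lambda|)\le\exp(32\lambda^2/K)$. □

It follows that $\widehat{\boldsymbol\beta}$ is computed in an expected number of arithmetic operations polynomial in $p$ and $k$. It has at most $k$ nonzero entries, keeps the signs and gross size of the original positions, and satisfies $\mathbf D\widehat{\boldsymbol\beta}=\mathbf D\mathbf w$.

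Let $\delta=\widehat{\boldsymbol\beta}'\mathbf X-Y$ be the residual. The next result bounds its size by roughly $k^{-1/2}$, and its component along any fixed direction by roughly $(n_0k)^{-1/2}$. Probabilities refer to the scenarios and the randomization together.

**Theorem 1.** Let (2.1) hold and put $q=\lceil3\ell\rceil$.

(i) For an absolute constant $C_0\ge1$, with probability at least $1-k^{-3}$,
$$\|\delta\|_q\le\eta\equiv C_0M\sqrt{q/k}.$$

(ii) Let $\gamma=\gamma(\mathbf X)$ be a fixed square-integrable function. With probability at least $1-3k^{-3}$,
$$|E_X(\delta\gamma)|\le CM\ell\,\|\gamma\|_2/\sqrt{n_0k}.$$

*Proof.* Condition on $\mathbf X$ and the scenarios, and apply (3.1) to both steps. This gives $E\exp(\lambda\delta)\le\exp(64\lambda^2M^2/k)$, and hence $E|\delta|^q\le(CM\sqrt{q/k})^q$. Markov's inequality yields (i).

For (ii), let $\|\gamma\|_2=1$ and $\mathbf y=E(\mathbf X\gamma)$. Then $|y_i|\le M$ and
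$$E_X(\delta\gamma)=\mathbf y'(\widetilde{\mathbf w}-\mathbf w)+\mathbf y'(\widehat{\boldsymbol\beta}-\widetilde{\mathbf w}).$$
By (3.1) with $K=k^2$, the first term is at most $CM\sqrt\ell/k$ in absolute value, except with probability $k^{-3}$.

For the second term, put $\bar\gamma=\gamma\,1\{|\gamma|\le\sqrt{n_0/\ell}\}$ and
$$\mathbf x=\mathbf y-\frac1{n_0}\sum_{j=1}^{n_0}\mathbf X_j\bar\gamma(\mathbf X_j).$$
Step 2 preserves the value of the portfolio in each scenario used. Therefore
$$\mathbf y'(\widehat{\boldsymbol\beta}-\widetilde{\mathbf w})=\mathbf x'(\widehat{\boldsymbol\beta}-\widetilde{\mathbf w}). \tag{3.2}$$
The truncation bias satisfies $|Ex_i|\le ME|\gamma-\bar\gamma|\le M\sqrt{\ell/n_0}$. The summands in $x_i$ have variance at most $M^2$ and are bounded by $M\sqrt{n_0/\ell}$. By Bernstein's inequality, $|x_i|\le CM\sqrt{\ell/n_0}$ except with probability $k^{-5}$.

The support of $\widetilde{\mathbf w}$ is independent of the scenarios and has at most $k^2$ elements. So this bound holds on the whole support, except with probability $k^{-3}$. Now condition on $\widetilde{\mathbf w}$ and the scenarios, and apply (3.1) to $\mathbf x$ restricted to that support. Except with a further probability $k^{-3}$, the absolute value of (3.2) is at most $CM\sqrt{\ell/n_0}\sqrt{\ell/k}$. □

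## 4. ACCURACY OF THE MATCHING

We first consider the expected exposures at all thresholds. Define
$$\mathcal E(\boldsymbol\beta)=\sup_t\big|E_X(\boldsymbol\beta'\mathbf X-t)_+-E(Y-t)_+\big|.$$

**Theorem 2.** Let (2.1) hold and let $Y$ have a density bounded by $B$. With probability at least $1-1/k$,
$$\mathcal E(\widehat{\boldsymbol\beta})\le CM\ell\left(\frac{BM}{k}+\frac1{\sqrt{nk}}\right).$$

The expected shortfall of $\xi$ at level $\alpha$ equals $\min_t\{t+E(\xi-t)_+/(1-\alpha)\}$ (Rockafellar and Uryasev 2002). Hence the two expected shortfalls differ by at most $\mathcal E(\widehat{\boldsymbol\beta})/(1-\alpha)$, simultaneously for all $\alpha\in(0,1)$.

For quantiles, a bounded density is not enough to improve on $k^{-1/2}$; see Theorem 4(i) below. We use the following condition, in which $I$ is a closed interval or the whole line, $0\le\nu\le1$ and $0<\rho\le M$.

**Condition H.** Every linear combination $Z=\boldsymbol\beta'\mathbf X$ with $\|Z-Y\|_2\le\rho$ has a density on the $\rho$-neighborhood of $I$, and on that neighborhood
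$$|f_Z(x)-f_Z(y)|\le|x-y|^\nu/\rho^{1+\nu}.$$

**Remark 2.**

(i) For $\nu=1$, this is a version, uniform near $Y$, of the bound on $f'_{\boldsymbol\beta'\mathbf X}$ in Condition B(ii) of Sgouropoulos, Yao, and Yastremiz (2015). Their Condition B(iii) is the boundedness of $\mathbf X$. We do not require $\mathbf X$ to have a joint density.

(ii) Suppose that $\mathbf X=\mathbf aU+\mathbf X^\circ$, where $\mathbf w'\mathbf a\ne0$, and $U$ has a Lipschitz density and is independent of $\mathbf X^\circ$. A portfolio close to $Y$ has a loading on $U$ close to $\mathbf w'\mathbf a$. So Condition H holds on the whole line with $\nu=1$, for a $\rho$ determined by the law of $\mathbf w'\mathbf aU$. The components of $\mathbf X^\circ$ may be discrete and arbitrarily dependent.

(iii) The ratio $M/\rho$ plays the role of a gross-to-net ratio. The bound below is informative once $k$ is large compared with $(M/\rho)^2$, up to logarithms.

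**Theorem 3.** Let (2.1) and Condition H hold, and put $s=M/(\rho\sqrt k)$. With probability at least $1-1/k$,
$$\sup_{t\in I}\big|F_{\widehat{\boldsymbol\beta}'\mathbf X}(t)-F_Y(t)\big|\le\varepsilon\equiv C\left(\ell^3s^{1+\nu}+\ell^2\sqrt{s^{1+\nu}/n}\right). \tag{4.1}$$
If also $I=[t_1,t_2]$ and $f_Y\ge a>0$ on $I$, then on the same event
$$\big|Q_{\widehat{\boldsymbol\beta}'\mathbf X}(\alpha)-Q_Y(\alpha)\big|\le\varepsilon/a\quad\text{whenever } F_Y(t_1)+\varepsilon<\alpha<F_Y(t_2)-\varepsilon. \tag{4.2}$$

Theorems 2 and 3 are proved in Appendix I.

## 5. LOWER BOUNDS

We measure the error by the square root of the MQE criterion over a central range of levels,
$$\mathcal R(\boldsymbol\beta)=\left[\int_{0.2}^{0.8}\{Q_Y(\alpha)-Q_{\boldsymbol\beta'\mathbf X}(\alpha)\}^2d\alpha\right]^{1/2}.$$
Fix a sufficiently small absolute constant $\rho_0>0$. Let $\mathcal P_\nu$ be the class of models, with any $p$, such that

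- (2.1) holds with $M=3$;
- Condition H holds on the whole line with exponent $\nu$ and $\rho=\rho_0$;
- $f_Y\ge\rho_0$ between $Q_Y(0.1)$ and $Q_Y(0.9)$.

A vector is *$k$-sparse* if it has at most $k$ nonzero entries, whose signs and sizes are unrestricted.

**Theorem 4.** The following hold for all sufficiently large $k$. In (i), the constant $c$ and the threshold for $k$ may depend on $\nu$.

(i) For each $\nu\in[0,1]$, there is a model in $\mathcal P_\nu$ in which every $k$-sparse $\boldsymbol\beta$ has $\mathcal R(\boldsymbol\beta)\ge ck^{-(1+\nu)/2}$. In the model for $\nu=0$, also $f_Y\le C$ and $\mathcal E(\boldsymbol\beta)\ge c/k$ for every such $\boldsymbol\beta$.

(ii) Let $n\ge1$, and let any rule, possibly randomized, compute a $k$-sparse $\boldsymbol\beta$ from $\mathbf w$ and $n$ scenarios. There is a model in $\mathcal P_1$ in which $\mathcal R(\boldsymbol\beta)\ge c/\sqrt{nk}$ with probability at least $1/4$.

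(iii) There is a model in $\mathcal P_1$ in which $\|\boldsymbol\beta'\mathbf X-Y\|_2\ge ck^{-1/2}$ for all $k$-sparse $\boldsymbol\beta$, and every $k$-sparse minimizer of this norm has $\mathcal R(\boldsymbol\beta)\ge ck^{-1/2}$.

The proof is in Appendix II.

**Remark 3.**

(i) By Theorems 3 and 4, the minimax rate for $\mathcal R$ over $\mathcal P_1$, in probability, is $1/k+1/\sqrt{nk}$ up to a factor $\log^3k$. Over $\mathcal P_\nu$ it is $k^{-(1+\nu)/2}$ up to the same factor, provided that $n\ge k^{(1+\nu)/2}$.

(ii) In the model of part (iii), the best $k$-term quantile match has error $O(k^{-1}\log^3k)$, while the best $k$-term OLS fit has error at least $ck^{-1/2}$. All variables in that model are centered, so an intercept would not help OLS.

(iii) We do not claim that the logarithmic factors are sharp, or that the dependence on $n$ is sharp for $\nu<1$. Unbounded trades and serially dependent scenarios are not covered.

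## APPENDIX I: PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* For real $y$, $d$ and $t$,
$$\big|(y+d-t)_+-(y-t)_+-d\,1\{y>t\}\big|\le|d|\,1\{|y-t|\le|d|\}.$$
On the event of Theorem 1(i), $P_X(|\delta|>e\eta)\le e^{-q}\le k^{-3}$. Since $|\delta|\le2M$, for all $t$,
$$\big|E_X(Y+\delta-t)_+-E(Y-t)_+\big|\le\big|E_X(\delta\,1\{Y>t\})\big|+2B(e\eta)^2+2Mk^{-3}.$$
Apply Theorem 1(ii) with $\gamma=1\{Y>t\}$ at $2k+1$ equally spaced points of $[-M,M]$, including the endpoints. The total failure probability is at most $10k^{-2}\le1/k$.

Both exposure curves are 1-Lipschitz, and their difference is constant on each side of $[-M,M]$. Passing from the grid to all $t$ therefore costs at most $2M/k$. The result follows because $BM\ge1/2$ and $1/n_0\le1/n+8/k$. □

For Theorem 3, rescale so that $\rho=1$. Then $M\ge1$, $s=M/\sqrt k\ge k^{-1/2}$ and $\eta=C_0s\sqrt q$. We may assume that $\eta\le1/2$, since otherwise $\varepsilon\ge1$ for a large enough $C$. The main step is the following expansion, which involves no randomization.

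**Lemma A.1.** For each $t\in I$, there is a linear combination $\gamma_t$ of $X_1,\ldots,X_p$ with
$$\|\gamma_t\|_2\le C\ell s^{(\nu-1)/2}$$
such that every linear combination $W$ with $\|W\|_q\le\eta$ satisfies
$$\big|F_{Y+W}(t)-F_Y(t)-E(W\gamma_t)\big|\le C\ell^3s^{1+\nu}. \tag{A.1}$$

*Proof.* We split the distribution function into scales, and bound the linear and quadratic terms at each scale.

Let $G$ be standard normal with distribution function $\Phi$, and put
$$T_h(Z)=E\Phi\{(t-Z)/h\}=EF_Z(t+hG).$$
Let $Z$ be a linear combination with $\|Z-Y\|_2\le1$. Then
$$|F_Z(t+y)+F_Z(t-y)-2F_Z(t)|\le|y|^{1+\nu}.$$
This follows from Condition H when $|y|\le1$, and otherwise holds because the left side is at most 1. By the symmetry of $G$,
$$|T_h(Z)-F_Z(t)|\le h^{1+\nu}/2. \tag{A.2}$$

Put $h_j=2^{-j}/\sqrt q$, and choose $J$ with $s/2<h_J\le s$. Then $1\le J\le C\ell$. For any linear combination $W$, define
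$$g_0(u)=T_{h_0}(Y+uW),\qquad g_j(u)=T_{h_j}(Y+uW)-T_{h_{j-1}}(Y+uW),\quad1\le j\le J.$$
These functions sum to $T_{h_J}(Y+uW)$. By (A.2),
$$|g_j(u)|\le3h_j^{1+\nu}\qquad\text{for } j\ge1\text{ and }|u|\,\|W\|_2\le1. \tag{A.3}$$
Fourier inversion gives $|\Phi^{(m)}|\le E|G|^{m-1}\le m^{m/2}$. Hence, for all $j\ge0$, $m\ge1$ and $u$,
$$|g_j^{(m)}(u)|\le2m^{m/2}(\|W\|_m/h_j)^m. \tag{A.4}$$

*The linear term.* The map $\Lambda(W)=\sum_jg_j'(0)$ is linear in $W$. Let $\|W\|_2=1$. For $j\ge1$, Taylor's formula with step $u=h_j^{(3+\nu)/2}\le1$, together with (A.3) and (A.4), gives
$$|g_j'(0)|\le\frac{6h_j^{1+\nu}}u+\frac{2u}{h_j^2}=8h_j^{(\nu-1)/2}.$$
Also $|g_0'(0)|\le2\sqrt q$. So $\Lambda$ has norm at most $C\ell s^{(\nu-1)/2}$ on the span of the $X_i$ in $L_2$. Let $\gamma_t$ be its Riesz representer in that span.

*The quadratic term.* Now let $\|W\|_q\le\eta$. Fix $j\ge1$ and $u_0\in[0,1]$, and put $r=e^{-2}h_j\sqrt q/\eta$. For $|u-u_0|\le r$ we have $|u|\,\|W\|_2\le\eta+e^{-2}\le1$, so (A.3) applies.

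Let $P$ be the Taylor polynomial of $g_j$ at $u_0$ of degree $q-1$. By (A.4) and $q!\ge(q/e)^q$, on this interval
$$|g_j-P|\le\frac{2q^{q/2}}{q!}\left(\frac{\eta r}{h_j}\right)^q\le2e^{-q}\le2k^{-3}\le h_j^{1+\nu}.$$
The last step uses $h_j^2\ge1/(4k)$. Thus $|P|\le4h_j^{1+\nu}$ on the interval.

Bernstein's inequality states that $\sup|R'|\le q\sup|R|$ for a trigonometric polynomial $R$ of degree at most $q$. Apply it twice to $R(\theta)=P(u_0+r\sin\theta)$, for which $R''(0)=r^2g_j''(u_0)$. We obtain
$$|g_j''(u_0)|\le\frac{4q^2h_j^{1+\nu}}{r^2}=4e^4q\eta^2h_j^{\nu-1}\le C\ell^2s^{1+\nu}.$$
For $j=0$, (A.4) gives $|g_0''|\le4q\eta^2\le C\ell^2s^{1+\nu}$ directly. Summing over $j$,
$$|T_{h_J}(Y+W)-T_{h_J}(Y)-\Lambda(W)|\le C\ell^3s^{1+\nu}.$$
Applying (A.2) to $Y$ and to $Y+W$ yields (A.1). □

*Proof of Theorem 3.* The two distribution functions agree outside $[-M,M]$. Take a grid in $I\cap[-M,M]$ which contains the endpoints, has at most $2k+1$ points, and has mesh at most $M/k\le s^2$.

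The functions $\gamma_t$ depend on neither the scenarios nor the randomization. So, with probability at least $1-1/k$, Theorem 1(i) holds and Theorem 1(ii) holds for $\gamma_t$ at every grid point. On this event Lemma A.1 applies to $W=\delta$, and at every grid point
$$|F_{Y+\delta}(t)-F_Y(t)|\le C\ell^3s^{1+\nu}+C\ell^2s^{(1+\nu)/2}/\sqrt{n_0}.$$
If $n_0=k/8$, the second term is absorbed by the first, since $k^{-1/2}\le s\le s^{(1+\nu)/2}$.

Condition H and $\int f_Y\le1$ imply $f_Y\le2$ on $I$. By monotonicity, the bound extends from the grid to $I$ at a cost of $2s^2$. This proves (4.1).

For the levels in (4.2), (4.1) gives $Q_Y(\alpha-\varepsilon)\le Q_{Y+\delta}(\alpha)\le Q_Y(\alpha+\varepsilon)$. Since $f_Y\ge a$ on $I$, (4.2) follows. □

## APPENDIX II: PROOF OF THEOREM 4

Let $S$ have a fixed even, infinitely differentiable density $f$, supported on $[-2,2]$ and equal to $1/2$ on $[-0.9,0.9]$. In each model below, $w_i=1/p$ and $|X_i|\le3$. Moreover $f_Y-f(\cdot-\mu)\to0$ uniformly as $k\to\infty$, where $\mu=EY$ and $|\mu|\le1/8$. This gives the lower bound on $f_Y$ required in $\mathcal P_\nu$.

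Put $I_0=[-1/4,1/4]$ and
$$d(\boldsymbol\beta)=\int_{I_0}|F_{\boldsymbol\beta'\mathbf X}(t)-F_Y(t)|\,dt.$$
For large $k$, $F_Y$ maps $I_0$ into $[0.3,0.7]$. Computing the area between the two distribution functions, at heights in $[0.2,0.8]$, gives
$$\mathcal R(\boldsymbol\beta)\ge\int_{0.2}^{0.8}|Q_{\boldsymbol\beta'\mathbf X}-Q_Y|\,d\alpha\ge\int_{I_0}\min(|F_{\boldsymbol\beta'\mathbf X}-F_Y|,0.1)\,dt\ge\frac{d(\boldsymbol\beta)}{10}.$$
So it suffices to bound $d$ from below in place of $\mathcal R$.

*Proof of (i).* Put $h=k^{-1/2}$ and $p=k^4$. Let $\xi\in\{0,1\}$ satisfy
$$P(\xi=1\mid S=x)=\pi(x)\equiv\{1+h^\nu\cos(x/h)\}/2.$$
Let the $U_i$ be independent and uniform on $[-1/4,1/4]$, independent of $(S,\xi)$, and set $X_i=S+\xi U_i$. Then $\|Y-S\|_2\le k^{-2}$. Every portfolio has the form
$$Z=aS+\xi N,\qquad a=\sum_i\beta_i,\qquad N=\sum_i\beta_iU_i.$$
For $a\ne0$, its density is a rescaling of $f(1-\pi)$ plus a rescaling of $f\pi$ convolved with the law of $N$. In particular, $f_Z\le C/|a|$.

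Both $f\pi$ and $f(1-\pi)$ are $\nu$-Hölder with constants independent of $k$. Also $\|Z-Y\|_2\ge|a-1|\,\|S\|_2$, so portfolios within $\rho_0$ of $Y$ have $a\in[1/2,2]$. Hence Condition H holds.

For a smooth function $\psi$ supported in $I_0$, integration by parts gives
$$|E\psi(Z)-E\psi(Y)|\le\min\Big\{d(\boldsymbol\beta)\sup|\psi'|,\ \mathcal E(\boldsymbol\beta)\int|\psi''|\Big\}. \tag{A.5}$$
Suppose, for a contradiction, that along a sequence $k\to\infty$ there are $k$-sparse vectors with $d(\boldsymbol\beta)=o(h^{1+\nu})$ or $\mathcal E(\boldsymbol\beta)=o(h^{2+\nu})$.

By (A.5), $E\psi(Z)\to E\psi(S)$ for each fixed $\psi$. So $|a|$ is bounded above, because $f_Z\le C/|a|$. It is also bounded away from zero, because $P(|Z|\le|a|)\ge P(\xi=0)\to1/2$.

Fix a smooth $v\ge0$ supported in $I_0$ with $v(0)>0$. Take $\omega=1/(ah)$ and $\psi(x)=v(x)e^{\mathrm i\omega x}$. Then $E\psi(Y)=E\psi(S)+O(h^3)=O(h^3)$, so (A.5) implies
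$$E\psi(Z)=o(h^\nu). \tag{A.6}$$

We now compute $E\psi(Z)$ directly. Condition on $N$ and use $\cos(x/h)e^{\mathrm ix/h}=(1+e^{2\mathrm ix/h})/2$. The oscillating integrals over $S$ are $O(h^3)$ uniformly in $N$, by repeated integration by parts. With $g(y)=Ev(aS+y)$, this leaves
$$E\psi(Z)=\frac{h^\nu}4\Big[E\{e^{\mathrm i\omega N}g(N)\}-g(0)\Big]+O(h^3). \tag{A.7}$$
Here $g(0)\ge c$, and $g$ is Lipschitz uniformly in $k$.

Let $|\boldsymbol\beta|$ denote the Euclidean norm. Since $|\sin x/x|\le(1+cx^2)^{-1/2}$,
$$|Ee^{\mathrm i\lambda N}|\le(1+c\lambda^2|\boldsymbol\beta|^2)^{-1/2}. \tag{A.8}$$
Sparsity gives $|\boldsymbol\beta|\ge|a|/\sqrt k$, that is, $|\omega|\,|\boldsymbol\beta|\ge1$. After passing to a subsequence, there are two cases.

If $|\omega|\,|\boldsymbol\beta|$ is bounded, then $\|N\|_2\to0$. The bracket in (A.7) equals $g(0)(Ee^{\mathrm i\omega N}-1)+o(1)$, which is bounded away from zero by (A.8).

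If $|\omega|\,|\boldsymbol\beta|\to\infty$, write $g(y)=\int\widehat g(\lambda)e^{\mathrm i\lambda y}d\lambda$, where $|\widehat g|\le|\widehat v|$ and $\widehat v$ is integrable. By (A.8) and dominated convergence, $E\{e^{\mathrm i\omega N}g(N)\}\to0$. The bracket then equals $-g(0)+o(1)$.

Both cases contradict (A.6). Hence $d\ge ch^{1+\nu}$ and $\mathcal E\ge ch^{2+\nu}$ for all $k$-sparse vectors when $k$ is large. □

*Proof of (ii).* Let $p=2k$ and $\theta=1/(2\sqrt n)$. For signs $\sigma_1,\ldots,\sigma_p$, let the $U_i\in\{-1/4,1/4\}$ be independent of each other and of $S$, with $P(U_i=1/4)=(1+\theta\sigma_i)/2$. Set $X_i=S+U_i$. Each portfolio is a multiple of $S$ plus an independent variable, so Condition H holds with $\nu=1$, as in Remark 2(ii). Since $f$ is constant on $[-0.9,0.9]$,
$$F_Y(t)=\frac12\Big(1+t-\frac\theta{4p}\sum_i\sigma_i\Big),\qquad t\in I_0. \tag{A.9}$$

Draw the signs independently and uniformly, and reveal $S$ and all the $U_i$ in every scenario. The signs remain independent under the posterior. The posterior log-odds of $\sigma_i$ are
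$$L_i=V_i\log\frac{1+\theta}{1-\theta},$$
where $V_i$ is the sum of the $n$ observed values of $4U_i$. Thus $EL_i^2\le(n+n^2\theta^2)(3\theta)^2<3$, and $P(|L_i|>5)<1/8$.

With probability at least $1/2$, at most $p/4$ indices have $|L_i|>5$. In that case the set $A=\{i:\beta_i=0,\ |L_i|\le5\}$ has at least $k/2$ elements. Condition on the data, on the randomization of the rule, and on the signs outside $A$. This fixes $F_{\boldsymbol\beta'\mathbf X}$, so by (A.9),
$$\int_{I_0}(F_{\boldsymbol\beta'\mathbf X}-F_Y)\,dt=\text{constant}+\frac\theta{16p}\sum_{i\in A}\sigma_i.$$
The remaining signs are independent with variances at least $c$. By the Berry–Esseen theorem, for large $k$ the absolute value of the right side exceeds $c\theta/\sqrt k$ with conditional probability at least $1/2$.

Therefore $d(\boldsymbol\beta)\ge c/\sqrt{nk}$ with probability at least $1/4$ on average over the signs, and hence for some fixed choice of them. □

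*Proof of (iii).* Let $p=k^4$, and let the $U_i$ be uniform as in (i), with variance $\kappa=1/48$. Put $\chi(x)=x^2-ES^2$, and define $b>0$ by $b^2E\chi(S)^2=\kappa/(5k)$. Set
$$X_i=S+b\chi(S)+U_i\quad(i\le p/2),\qquad X_i=S-b\chi(S)+2U_i\quad(i>p/2).$$
Again $\|Y-S\|_2\le k^{-2}$. A portfolio with total weights $a_1$ and $a_2$ on the two halves has the form
$$Z=aS+b^*\chi(S)+N,\qquad a=a_1+a_2,\qquad b^*=b(a_1-a_2).$$
The three terms are orthogonal, and $N$ is centered and independent of $S$. If $\|Z-Y\|_2\le\rho_0$, the map $x\mapsto ax+b^*\chi(x)$ has derivative in $[1/2,2]$ on $[-2,2]$ and a bounded second derivative. So Condition H holds with $\nu=1$.

For a $k$-sparse portfolio, the Cauchy–Schwarz inequality gives
$$\|Z-S\|_2^2\ge(a-1)^2ES^2+\kappa(|a_1|+2|a_2|)^2/k. \tag{A.10}$$
The right side is at least $c/k$, which proves the first claim.

Equal weights on $k$ trades from the first half give $\|Z-S\|_2^2=1.2\kappa/k$. So any least-squares minimizer has $\|Z-S\|_2^2\le1.21\kappa/k$ for large $k$. By (A.10), it has $a=1+O(k^{-1/2})$ and $|a_1|+2|a_2|\le1.1$. It follows that $|a_2|\le0.1+o(1)$, and therefore $3b/4\le b^*\le1.1b$.

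For this minimizer $EN^2=O(1/k)$, and the density of $aS+b^*\chi(S)$ has a bounded derivative. So adding $N$ changes its distribution function by $O(1/k)$. Inverting $x\mapsto ax+b^*\chi(x)$ gives, uniformly for $t\in I_0$,
$$F_Z(t)-F_Y(t)=-\tfrac12\{(a-1)t+b^*\chi(t)\}+O(1/k).$$
The term in $a-1$ integrates to zero over $I_0$. Since $ES^2\ge0.243$, we have $\chi\le-0.18$ on $I_0$. Hence $d(\boldsymbol\beta)\ge cb-O(1/k)\ge ck^{-1/2}$. □
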